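\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\textbf{Uniform block signal recovery from Gaussian measurements: a staircase of trade-offs between measurements, block length and time}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~We ask how many Gaussian measurements are needed to recover, in a given time, all signals having $s$ nonzero blocks among $l$ blocks of length $d$. The answer is governed by an explicit sequence $m_k=4,3,\frac94,2,\frac{16}9,\dots$ decreasing to $1$. Let $1\le D\le s$. If $d\ge C(s/D)^{k-1}\log l$, then from $(m_k+\varepsilon)sd$ measurements a decoder running in time $l^{O(D)}d^{O(1)}$ returns a list that approximates the signal to any fixed relative accuracy. From $(\max\{2,m_k\}+\varepsilon)sd$ measurements it recovers the signal stably. Conversely, let $l\ge s^2$ and $d\le s^{-\varepsilon}(s/D)^k$, and take $msd$ measurements with $1<m<m_k$. Then there are sparse signals, depending on the matrix, whose measurements no polynomial of degree $D$ can tell from noise, whatever preprocessing of the matrix is allowed. For $l\ge s^2$ the two bounds meet at all polynomial scalings, except for the exponents at which the threshold jumps. The converse concerns polynomial tests and is not a lower bound for all algorithms.
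\end{quote}

{\bf AMS Classification (2020)}:~~94A12, 68Q17, 60B20

\section{Introduction}

In block compressed sensing one observes
\begin{equation}\label{model}
b=\Phi x+\xi,
\end{equation}
where $\Phi\in\R^{M\times N}$ is known, $M<N$, and $\xi$ is noise. The signal consists of $l$ blocks $x[1],\dots,x[l]$. Here all of them have length $d$, so that $N=ld$. It is block $s$-sparse if at most $s$ blocks are nonzero. We write $\|x\|_{2,\mathcal I}=\sum_i\|x[i]\|_2$, let $x_{\max(s)}$ retain the $s$ largest blocks of $x$, and put $x_{-\max(s)}=x-x_{\max(s)}$. The usual decoder is the $l_2/l_1$-minimization
\begin{equation}\label{l21}
\min_x\|x\|_{2,\mathcal I}\quad\mbox{subject to}\quad \|\Phi x-b\|_2\le\rho .
\end{equation}

Guarantees valid for all signals are commonly stated through the block restricted isometry constant $\delta_{s|\mathcal I}$. Eldar and Mishali \cite{EM} gave the condition $\delta_{2s|\mathcal I}<\sqrt2-1$, and Lin and Li \cite{LL} weakened it. The sharp conditions are $\delta_{ts|\mathcal I}<\sqrt{(t-1)/t}$ for $t\ge4/3$, due to Chen and Li \cite{CL}, and $\delta_{ts|\mathcal I}<t/(4-t)$ for $0<t<4/3$, due to Huang, Wang, Wang and Zhang \cite{HWWZ}. For small $t$, the last condition controls $s$ blocks by looking at only $ts$ blocks at a time.

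One aim of such work is to recover more blocks with the same matrix, and Gaussian matrices are the standard test. No decoder can recover all block $s$-sparse signals if $M<2sd$, while exhaustive search succeeds almost surely if $M\ge2sd$. Stojnic, Parvaresh and Hassibi \cite{SPH} showed that (\ref{l21}) approaches this limit for long blocks when $M/N\to1$. For small $s/l$ and long blocks, the analysis of (\ref{l21}) in \cite{St} requires about $4sd$ measurements. If the signal is independent of $\Phi$, the phase transition predicted for message passing approaches $sd$ \cite{DJM}, but this says nothing about the worst signal.

This article determines what can be gained by a decoder that looks at $D=ts$ blocks at a time. The case $D=1$ is polynomial time, and $D=s$ is exhaustive search.

\begin{definition}
For $n\ge1$ let $m_{2n-1}=(1+1/n)^2$ and $m_{2n}=1+2/n$.
\end{definition}

From now on $\Phi$ has independent $N(0,1/M)$ entries. Running time means the number of real arithmetic operations and comparisons.

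\begin{theorem}\label{T1}
Fix $k\ge1$, $m>m_k$ and $\eta>0$. There are a constant $C_0$ and a deterministic decoder with the following property. Let $1\le D\le s$, $msd\le M\le5sd$ and
\begin{equation}\label{long}
d\ge C_0(s/D)^{k-1}\log l .
\end{equation}
Given $\Phi$ and $b$, the decoder outputs at most $l^{C_0D}$ vectors in time $l^{C_0D}N^{C_0}$. With probability at least $1-e^{-M/C_0}$ over $\Phi$, for every $b$ and every block $s$-sparse $x$, one of these vectors $x^*$ satisfies
\[
\|x^*-x\|_2\le\eta\|x\|_2+C_0\|b-\Phi x\|_2 .
\]
\end{theorem}

\begin{corollary}\label{C1}
Fix $k\ge1$ and $m>\max\{2,m_k\}$. Under the hypotheses of Theorem \ref{T1}, with a suitable $C_0$, there is an iteration costing $l^{C_0D}N^{C_0}$ per step such that, with the same probability, all $x\in\R^N$ and all $\xi$ in (\ref{model}) satisfy
\[
\|x^{(n)}-x\|_2\le2^{-n}\|x\|_2+C_0\|\xi\|_2+\frac{C_0}{\sqrt s}\|x_{-\max(s)}\|_{2,\mathcal I}.
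\]
If $\xi=0$ and $x$ is block $s$-sparse, least squares on the support of $x^{(n)}$ returns $x$ exactly as soon as $2^{-n}\|x\|_2$ is smaller than the norm of every nonzero block of $x$.
\end{corollary}

The next result shows that, for polynomial tests, both the constants $m_k$ and the exponents in (\ref{long}) are sharp.

\begin{theorem}\label{T2}
Fix $k\ge1$, $1<m<m_k$ and $\varepsilon>0$. Let $1\le D\le s$, $l\ge s^2$, $M=\lceil msd\rceil$ and
\begin{equation}\label{short}
d\le s^{-\varepsilon}(s/D)^k .
\end{equation}
There is a random block $s$-sparse $x$, depending on $\Phi$, with $\|\Phi x\|_2=1$ and the following property. Let $b_0$ be uniform on the unit sphere and independent of $\Phi$. Then
\[
|\E F(\Phi,\Phi x)-\E F(\Phi,b_0)|\le Cs^{-\varepsilon/(4k+4)}\big(\E F(\Phi,b_0)^2\big)^{1/2}
\]
for every square integrable $F(\Phi,b)$ that is a polynomial of degree at most $D$ in $b$. Its coefficients may be arbitrary measurable functions of $\Phi$, and $C=C(k,m,\varepsilon)$.
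\end{theorem}

\begin{remark}
Let $s^2\le l\le s^{O(1)}$, $d\asymp s^\gamma$ and $D\asymp s^\delta$, where $\gamma>0$, $0\le\delta<1$ and $\gamma/(1-\delta)$ is not an integer. For large $s$ both theorems apply with $k=\lceil\gamma/(1-\delta)\rceil$. The critical values of $M/(sd)$ are as follows.
\[
\begin{array}{c|ccccccc}
\gamma/(1-\delta)&(0,1)&(1,2)&(2,3)&(3,4)&(4,5)&(5,6)&\to\infty\\ \hline
\mbox{list recovery}&4&3&9/4&2&16/9&5/3&\to1\\
\mbox{unique recovery}&4&3&9/4&2&2&2&2
\end{array}
\]
In particular, for any $l$, blocks of length $Cs^3\log l$ allow stable recovery of all signals in polynomial time from $(2+\varepsilon)sd$ measurements.
\end{remark}

\begin{remark}
If $d\ge C\log l$, concentration on the sphere and a union bound show that, with high probability, $b_0$ is at distance at least $c$ from the image of every block $s$-sparse vector. A decoder as in Theorem \ref{T1}, with small $\eta$, would therefore distinguish $\Phi x$ from $b_0$. Degree $D$ is a customary model for time $e^{D}$, up to logarithmic factors in the exponent \cite{KWB}. This correspondence is a heuristic and has exceptions \cite{HW}. Theorem \ref{T2} itself is unconditional.
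\end{remark}

\begin{remark}
Low-degree bounds for sparse regression with a signal independent of the matrix are proved in \cite{FP}. Negatively spiked models are used to obtain hardness in \cite{BKW,DKWB,BDT}, and the case $k=1$ of our construction is close to them in spirit. Hiding a direction by matching moments is an idea of \cite{DKS}. The dependence on $s/D$ is the one known for certifying restricted isometries \cite{DKWB} and for sparse tensor PCA \cite{CO}. The decoder uses the energy increment argument of weak regularity \cite{FK}.
\end{remark}

Section 2 collects five lemmas, Section 3 proves the results above, and Section 4 concludes.

\section{Auxiliary lemmas}

Throughout, $sd\le M\le5sd$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|Z\|_{L^q}=(\E\|Z\|^q)^{1/q}$. We write $\Phi[i]$ for the $i$th column block and $\Phi_\Omega$ for the blocks in $\Omega$. For $f\in\mathbb C^l$ put
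\[
I_f=\mathrm{diag}(f_1I_d,\dots,f_lI_d),\qquad A(f)=\Phi I_f\Phi^T,\qquad \mu(f)=\frac dM\sum_if_i .
\]
Operations on such vectors $f$ are entrywise.

In statements that assume (\ref{long}), $\Lambda$ is a fixed constant and $o(1)$ is a quantity that can be made smaller than any prescribed constant by enlarging $C_0$. ``With high probability'' then means with probability $1-e^{-cM}$. Note that $(s/D)^{k-1}s\log l=o(M)$.

The first lemma is the source of the numbers $m_k$. Let $U_j$ be the Chebyshev polynomials given by $\sum_jU_j(\omega)z^j=(1-2\omega z+z^2)^{-1}$. For $a>1$ define a linear functional on polynomials by $\mathcal L_a(U_j)=a^j$.

\begin{lemma}\label{mom}
Consider the nonzero polynomials $q$ of degree at most $k$ that are nonnegative on $[-1,1]$. If $a^2<m_k$, all of them satisfy $\mathcal L_a(q)>0$. If $a^2>m_k$, one of them satisfies $\mathcal L_a(q)<0$. Moreover, the polynomials $U_j-aU_{j-1}$, where $U_{-1}=0$, are orthonormal for $\mathcal L_a$.
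\end{lemma}

\begin{proof}
Define $J$ by $2Je_1=ae_1+e_2$ and $2Je_i=e_{i-1}+e_{i+1}$ for $i\ge2$. By induction, $U_j(J)e_1=\sum_{i=0}^ja^{j-i}e_{i+1}$. Hence $\mathcal L_a(q)=\langle e_1,q(J)e_1\rangle$, and the last assertion follows.

By the Markov--Luk\'acs theorem, $q$ is a sum of terms $(1\pm\omega)r^2$ with $\deg r<n$ if $k=2n-1$. If $k=2n$, it is a sum of squares and of terms $(1-\omega^2)r^2$ with $\deg r<n$. The vector $v=r(J)e_1$ ranges over the span of $e_1,\dots,e_n$, and
\begin{align*}
2\langle v,(I\pm J)v\rangle&=(1\pm a)v_1^2+\sum_{i\ge1}(v_i\pm v_{i+1})^2,\\
4\langle v,(I-J^2)v\rangle&=2v_1^2+2v_2^2-(av_1+v_2)^2+\sum_{i\ge1}(v_i-v_{i+2})^2 .
\end{align*}
The form with $I+J$ is positive. For fixed $v_1$, the form with $I-J$ has minimum $(1-a+1/n)v_1^2$, which settles odd $k$.

For even $k$ let $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$. For fixed $v_1,v_2$ the last sum has minimum $v_1^2/n_1+v_2^2/n_2$, the second term being absent if $n=1$. By Cauchy--Schwarz, the form is positive definite if
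\[
\frac{a^2n_1}{2n_1+1}+\frac{n_2}{2n_2+1}<1,
\]
and it takes a negative value if the reverse strict inequality holds. The displayed inequality is equivalent to $a^2<1+2/n$.
\end{proof}

\begin{lemma}\label{gor}
Assume (\ref{long}). With high probability, for every set $\Omega$ of at most $\Lambda s$ blocks, every unit vector $v$ and every $h$ supported on $\Omega$,
\begin{align}
\sum_{i\in\Omega}\big(\|\Phi[i]^Tv\|-\sqrt{d/M}\big)^2&\le1+o(1),\label{G1}\\
\|\Phi h\|+\sqrt{d/M}\,\|h\|_{2,\mathcal I}&\ge(1-o(1))\|h\|.\label{G2}
\end{align}
Consequently $\|A(f)\|\le3\|f\|_\infty+2\mu(|f|)$ for $f$ supported on $\Omega$, and the least singular value of $\Phi_\Omega$ is at least $1-\sqrt{\mu(1_\Omega)}-o(1)$.
\end{lemma}

\begin{proof}
Fix $\Omega$, and let $g,g'$ be independent Gaussian vectors with $N(0,1/M)$ entries. Gordon's comparison theorem \cite{Go} applies to $v^T\Phi h$ plus a deterministic term, with $v,h$ unit vectors. If the outer index determines one of $v,h$, then replacing $v^T\Phi h$ by $\langle g,v\rangle+\langle g',h\rangle$ can only increase an expected max--min and decrease an expected min--max.

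The maximum over $v$ of the square root of the sum in (\ref{G1}) is
\[
\max_{v,\alpha,h_+}\ \min_{h_-}\Big(v^T\Phi h-\sqrt{d/M}\sum_i\alpha_i\Big).
\]
Here $\|\alpha\|=1$, $\|h[i]\|=|\alpha_i|$, and $h_+,h_-$ consist of the blocks with $\alpha_i\ge0$ and $\alpha_i<0$. Its mean is thus at most $\E\|g\|+\E Y$, where $Y^2=\sum_{i\in\Omega}(\|g'[i]\|-\sqrt{d/M})^2$. Likewise the minimum over unit $h$ of the left side of (\ref{G2}) has mean at least $\E\|g\|-\E Y$. Now $\E Y^2\le2|\Omega|/M=o(1)$. Gaussian concentration and a union bound over $e^{o(M)}$ sets finish the proof.
\end{proof}

Let $G$ be an independent copy of $\Phi$, and let $X=\Phi+\mathrm iG$. For vectors $f^1,\dots,f^r\in\mathbb C^l$, called letters, define the Wick word
\[
W(f^1,\dots,f^r)=\E_G\big[XI_{f^1}X^T\cdots XI_{f^r}X^T\big].
\]
This is the Hermite component of degree $2r$ of $A(f^1)\cdots A(f^r)$. For fixed $r$ it is computable from $\Phi$ in polynomial time. Define also $L(f)$ and $\widetilde W_r(f)$ by
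\[
L(f)=(1-\mu(f))I+A\Big(\frac f{1-f}\Big),\qquad L(uf)^{-1}=\sum_{r\ge0}(-u)^r\widetilde W_r(f).
\]
The next lemma is a matrix version of a generating function from free probability; see \cite{An}.

\begin{lemma}\label{wick}
Fix $r$, and consider vectors $f$ with at most $\Lambda s$ nonzero entries and $\|f\|_\infty\le C$. For each such real $f$ and $2\le q\le M$,
\[
\|\widetilde W_r(f)-W(f,\dots,f)\|_{L^q}\le C'\sqrt q/M .
\]
Under (\ref{long}), with high probability the difference has norm $o(1)$ for all such complex $f$ simultaneously.
\end{lemma}

\begin{proof}
Delete the blocks outside the support of $f$. Then every fixed power of $\|X\|$ is bounded in $L^M$. Put
\[
W_r=\E_G(XI_fX^T)^r,\qquad Y_r=\E_G[I_fX^T(XI_fX^T)^r],\qquad Y_{-1}=0 .
\]
Integrate by parts in the $G$ of the leftmost factor $X$ or $X^T$. Its contraction with the neighbouring factor gives the last terms of
\begin{equation}\label{rec}
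W_{r+1}\approx\Phi Y_r-\mu(f)W_r,\qquad Y_r\approx I_f\Phi^TW_r-I_fY_{r-1}.
\end{equation}
Every other contraction is a monomial in $X,X^T,I_f$ multiplied either by $1/M$ or by $M^{-1}\tr V$, where $V$ is a monomial of positive degree in $X$. Since $X$ and $e^{\mathrm i\varphi}X$ have the same law, $\E\tr V=0$. The Gaussian Poincar\'e inequality $\|F-\E F\|_{L^q}\le C\sqrt q\,\|\nabla F\|_{L^q}$ gives $\|\tr V\|_{L^q}\le C\sqrt q$. So the errors in (\ref{rec}) are $O(\sqrt q/M)$ in $L^q$. Summing the exact recursion against $(-u)^r$ shows that its solution is $\widetilde W_r(f)$. This proves the first claim.

The difference is a homogeneous polynomial of degree $r$ in $f$. Its symmetric multilinear form attains its norm on the cube at sign vectors. By polarization it is therefore enough to bound the difference at integer vectors with entries in $[-r,r]$. Only $e^{o(M)}$ of these have admissible support. Take $q=M$ and use a union bound.
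\end{proof}

For a tensor $\mathbf c=(c_w)$, $w\in\{1,\dots,l\}^r$, put $W[\mathbf c]=\sum_wc_wW(e_{w_1},\dots,e_{w_r})$. For $J\subseteq\{1,\dots,r\}$ put
\[
\|\mathbf c\|_J^2=s^{|J|-r}\max_{w_J}\sum_{w_{J^c}}|c_w|^2,\qquad
\|\mathbf c\|_*=\max_J\|\mathbf c\|_J,\qquad \|\mathbf c\|_\circ=\max_{|J|\le1}\|\mathbf c\|_J .
\]
The following estimate is in the spirit of Haagerup's inequality \cite{Ha}.

\begin{lemma}\label{haa}
If $0<\theta\le1$ and $q=\theta^4M\ge2+\log l$, then
\[
\|W[\mathbf c]\|_{L^q}\le C_r\big(\theta\|\mathbf c\|_*+\theta^{-1}\|\mathbf c\|_\circ\big).
\]
\end{lemma}

\begin{proof}
Let $G_1,G_1',\dots,G_r,G_r'$ be independent copies of $\Phi$, and put
\[
Z=\sum_wc_w\otimes G_1[w_1]G_1'[w_1]^T\cdots G_r[w_r]G_r'[w_r]^T .
\]
Realize $\Phi$ as the sum of these $2r$ matrices divided by $\sqrt{2r}$. Then $\E[Z|\Phi]=(2r)^{-r}W[\mathbf c]$, so it suffices to bound $Z$. We use induction on $r$ and allow the $c_w$ to lie in a Euclidean space $\mathcal H$, so that $Z$ maps $\R^M$ to $\mathcal H\otimes\R^M$. The case $r=0$ is trivial.

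Let $Z_i$ be the operator of order $r-1$ belonging to the slice $w_1=i$. The $J$-norm of this slice is at most $\|\mathbf c\|_{J\cup\{1\}}$. The column $\bar Z=(Z_i)_i$ is an operator of the same kind with coefficients in $\mathcal H^l$, and its $J$-norm is $\sqrt s\|\mathbf c\|_J$. Put
\[
Bv=\big((I\otimes G_1'[i]^T)Z_iv\big)_i,\qquad [v]=\max_i\|Z_iv\|,
\]
so that $Zv=\sum_i(I\otimes G_1[i])(Bv)_i$.

Gaussian concentration in $G_1$ gives, conditionally on the other matrices, $\|Zv\|_{L^M}\le C\|Bv\|$. A net of size $5^M$ then gives $\|Z\|_{L^M}\le C\|B\|$. Concentration in $G_1'$ gives, conditionally on the $Z_i$ and for $p\ge2$,
\begin{equation}\label{conc}
\|Bv\|_{L^p}\le s^{-1/2}\|\bar Zv\|+C\sqrt{p/M}\,[v].
\end{equation}
For $2+\log l\le p\le M$, a maximum over $l$ variables costs at most a factor $e$ in $L^p$. Induction therefore yields, for every fixed unit $v$,
\begin{equation}\label{fix}
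\|Zv\|_{L^p}\le C\big(\|\mathbf c\|_\emptyset+\sqrt{p/M}\|\mathbf c\|_*\big),\quad\mbox{and hence}\quad \|Z\|_{L^M}\le C\|\mathbf c\|_* .
\end{equation}

Let $\varrho=\E_g[g]/(\theta\sqrt M)$ with $g$ standard Gaussian. By the dual Sudakov inequality \cite{LT}, the Euclidean unit ball is covered by $e^{C\theta^2M}$ balls of $[\cdot]$-radius $\varrho$ centred in it. Apply (\ref{conc}) with $p=\theta^2M$ to the centres. Apply it with $p=M$ to a $\frac12$-net, of size $5^M$, of the body $\{\|v\|\le2,\ [v]\le\varrho\}$ in its own norm. Conditionally on the $Z_i$ this gives
\[
\|B\|_{L^q}\le C\big(s^{-1/2}\|\bar Z\|+\theta\max_i\|Z_i\|+\varrho\big).
\]
The first term is bounded by induction. By (\ref{fix}), the second has $L^q$ norm at most $C\theta\|\mathbf c\|_*$, and the third at most $C(\|\mathbf c\|_\circ+\theta^2\|\mathbf c\|_*)/\theta$.
\end{proof}

\begin{lemma}\label{ovl}
Let $\Theta$ be a square integrable vector-valued function of an $M\times n$ Gaussian matrix. Suppose that $\Theta$ is invariant under right multiplication by $O(n)$ and has no Hermite component of degree less than $2j$. Put $\kappa(r)=\E\|\E[\Theta\,|\,\mbox{first $r$ columns}]\|^2$. Then for $0\le r\le r_0\le n$ with $r_0\ge1$,
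\[
\kappa(r)\le\big((r+2j)/r_0\big)^j\kappa(r_0).
\]
\end{lemma}

\begin{proof}
Odd components vanish. The invariant tensors in $(\R^n)^{\otimes2e}$ are spanned by the pairings of $2e$ points. After restriction to $r$ coordinates, their Gram matrix has entries $r^{\#\mathrm{loops}}$. Its eigenspaces do not depend on $r$ and are indexed by Young diagrams $\nu$ with $e$ boxes. The eigenvalues are $\prod_{(i,i')\in\nu}(r+2i'-i-1)$, where $i$ is the row and $i'$ the column \cite{ZJ}.

Thus $\kappa(r)$ is a combination of these products, with $e\ge j$ and nonnegative coefficients independent of $r$. A product vanishes if $\nu$ has more than $r$ rows. Otherwise its factors are positive and increase with $r$. At least $j$ boxes have $i'\le j$, and for each of them the ratio of the factors at $r$ and $r_0$ is at most $(r+2j)/r_0$.
\end{proof}

\section{Proofs of main results}

\noindent\textbf{Proof of Theorem \ref{T1}.}
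We describe a procedure that receives $O(D\log l)$ bits of advice about $x$. The decoder runs it on every advice string and adds the zero vector to the list.

Fix $a$ and $m'$ with $m_k<a^2<m'<m$. Let $S$ be a set of $s$ blocks containing the support of $x$, and put $\chi=1_S$, $y=\Phi x$ and $\xi=b-y$. We may assume that $\|b\|=1$ and that $\|\xi\|$ is below any fixed small constant. Otherwise $\|x\|\le C\|\xi\|$ and the zero vector will do.

A \emph{state} consists of a set $B$ of blocks, a partition of $B$ into cells, and a union $H$ of cells with $|H|\le(m-m')s/2$. Initially $B=\emptyset$. Let $p$ be the average of $\chi$ on each cell, and $0$ outside $B$. The advice supplies these averages. Put $E=H\cup\{i:p_i\ge1/m'\}$. Then $|E|+m'|S\setminus E|\le|H|+m's$, so
\begin{equation}\label{room}
\mu(1_E)+m'\mu(1_{S\setminus E})\le\frac{m+m'}{2m}<1 .
\end{equation}
In particular $\Phi_{S\cup E}$ is well conditioned. Let $\Pi$ be the projection onto the orthogonal complement $\mathcal V$ of the range of $\Phi_E$. In each state we output the least squares solution $x^*$ supported on $E$. It satisfies $\|x^*-x\|\le C(\|\Pi y\|+\|\xi\|)$. Since $\|x\|\ge c$, we are done unless
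\begin{equation}\label{far}
\|\Pi y\|\ge c\eta .
\end{equation}
We show that (\ref{far}) allows a refinement of the state, and that only boundedly many refinements are possible. We assume $|B\cup S|\le\Lambda s$ and choose $\Lambda$ at the end. The constants $C,c$ below do not depend on $\Lambda$.

\medskip\noindent\emph{Step 1: one of the first $k$ coefficients of a resolvent is large.}
Put $\lambda=1$ on $E$ and $\lambda=a^2p$ elsewhere, so that $\lambda\le a^2/m'<1$ off $E$. For $|z|\le a$ let $f_z=1$ on $E$, and off $E$ let
\begin{equation}\label{path}
f_z=\lambda+z(1-\lambda)\frac{\chi-p}{1-zp},\quad\mbox{that is,}\quad 1-f_z=(1-\lambda)\frac{1-z\chi}{1-zp}.
\end{equation}
As $\chi-p$ sums to zero on every cell, $\mu(f_z)=\mu(\lambda)+z\beta$ with $\beta=\mu(1_{S\setminus B})$. By (\ref{room}), $\mu(\lambda)+a^2\beta\le1-c$.

In this step all matrices are compressed to $\mathcal V$, and the blocks in $E$ are omitted from $A(\cdot)$. With $w=\lambda/(1-\lambda)$, the matrix $L(f_z)$ becomes
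\[
L_z=(1-\mu(\lambda)-z\beta)I+\Big(1-\frac z{a^2}\Big)A(w)+\frac z{1-z}A\Big(\chi\frac{1-zp}{1-\lambda}\Big).
\]
We have $cI\preceq L_0\preceq CI$, and $L_z^{-1}$ is bounded on a fixed disc about $0$. Write $(\Pi y)^TL_z^{-1}\Pi y=\sum_jg_jz^j$. We claim that
\begin{equation}\label{coef}
\|\Pi y\|^2\le C\max_{1\le j\le k}|g_j|+o(1).
\end{equation}

Let $\epsilon=o(1)$ be positive and at least twice the errors in Lemma \ref{gor}. Then
\[
P_z:=\frac{1-z}z(L_z-z\epsilon I)=\frac{L_0}z+P'+zP''
\]
with real symmetric $P'$ and $P''$, where
\[
P''=(\beta+\epsilon)I+\frac{A(w)}{a^2}-A\Big(\frac{\chi p}{1-\lambda}\Big)\preceq\frac{L_0}{a^2}.
\]
So $\operatorname{Im}P_z=(\operatorname{Im}z)(P''-L_0/|z|^2)$ is negative definite in the upper half of the disc $|z|<a$. Also $P_z$ is strictly decreasing on $[-a,0)$ and on $(0,a]$. The rational function $\mathcal G(z)=(\Pi y)^TP_z^{-1}\Pi y$ therefore vanishes at $0$, has no nonreal pole in the disc, and has nonnegative imaginary part in its upper half. We next exclude real poles.

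\emph{The interval $(-a,0)$.} Let $f=f_{-a}$, so that $f<1$ off $E$. For a unit $v\in\mathcal V$ put $r_i=\|\Phi[i]^Tv\|$ and $r_0=\sqrt{d/M}$. Off $E$ we have $\frac{f_i}{1-f_i}r_i^2+(r_i-r_0)^2\ge f_ir_0^2$. On $E$ we have $(r_i-r_0)^2=f_ir_0^2$. Summing over $B\cup S$ and using (\ref{G1}) gives $v^TL_{-a}v\ge-\epsilon$. Hence $P_z\prec P_{-a}\preceq0$.

\emph{The interval $(0,1]$.} The matrix $P_1=A(\chi(1-p)/(1-\lambda))$ is positive semidefinite of rank $n_0=d|S\setminus E|$, and its range contains $\Pi y$. For $0<z<1$ we have $P_z\succ P_1$, so $0\le\mathcal G(z)\le(\Pi y)^TP_1^\dagger\Pi y$. This also rules out a pole at $1$.

\emph{The interval $(1,a)$.} Here $P_a\prec P_z\prec P_1$, so $P_z$ has at least $\dim\mathcal V-n_0$ negative eigenvalues. It is invertible once we know that $P_a$ has $n_0$ nonnegative eigenvalues. Let $f=f_a$ and $\varrho=1-\mu(f)-a\epsilon>0$. Then $f>1$ on $S\setminus E$ and $0\le f\le1$ elsewhere. Thus $L_a-a\epsilon I=Q-\Psi\Psi^T$, where
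\[
Q=\varrho I+A\Big(1_{S^c}\frac f{1-f}\Big)\succ0,\qquad \Psi=\Big(\sqrt{\tfrac{f_i}{f_i-1}}\,\Pi\Phi[i]\Big)_{i\in S\setminus E}.
\]
It suffices to show that $\Psi^TQ^{-1}\Psi\succeq I$. For $h_0$ supported on $S\setminus E$,
\[
(\Pi\Phi h_0)^TQ^{-1}\Pi\Phi h_0=\min_h\Big\{\frac{\|\Phi h\|^2}\varrho+\sum_{0<f_i\le1}\Big(\frac1{f_i}-1\Big)\|h[i]\|^2\Big\},
\]
where $h$ runs over the extensions of $h_0$ to the support of $f$. We need this to be at least $\sum_{i\in S\setminus E}(1-1/f_i)\|h_0[i]\|^2$. Equivalently, we need
\[
\|h\|^2\le\frac{\|\Phi h\|^2}\varrho+\sum_{f_i>0}\frac{\|h[i]\|^2}{f_i}.
\]
This follows from (\ref{G2}) and Cauchy--Schwarz, because $\varrho+\mu(f)=1-a\epsilon$.

Robertson's theorem \cite{Ro} concerns functions that are analytic in the unit disc, vanish at $0$, are real on the real axis and have nonnegative imaginary part above it. Each of them equals $\int_{-1}^1z(1-2\omega z+z^2)^{-1}d\nu(\omega)$ for a finite measure $\nu\ge0$. Apply this to $\mathcal G(az)/a$ and compare coefficients:
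\[
\int U_j\,d\nu=a^j(g_0+\dots+g_j)+o(1),\qquad 0\le j\le k .
\]
For the polynomial of Lemma \ref{mom} with $\mathcal L_a(q)<0$ we get
\[
0\le\int q\,d\nu\le g_0\mathcal L_a(q)+C\max_{1\le j\le k}|g_j|+o(1).
\]
Since $g_0\ge c\|\Pi y\|^2$, this proves (\ref{coef}).

\medskip\noindent\emph{Step 2: a short Wick word is large.}
Consider $F(u,z)=b^TL(uf_z)^{-1}b$, now on all of $\R^M$. Let $R$ be the inverse of $L(uf_z)-\frac u{1-u}\Phi_E\Phi_E^T$. Woodbury's formula gives
\[
L(uf_z)^{-1}=R-uR\Phi_E\big((1-u)I+u\Phi_E^TR\Phi_E\big)^{-1}\Phi_E^TR .
\]
For $0\le u\le1$ and $z=0$, the two matrices inverted on the right lie between $cI$ and $CI$. Their derivatives are bounded nearby, by Lemma \ref{gor} and $|f_z|\le C(\lambda+\chi)$. So $F$ is analytic and bounded by $C$ on a fixed connected complex neighbourhood of $[0,1]\times\{0\}$. At $u=1$ the formula gives $F(1,z)=(\Pi b)^TL_z^{-1}\Pi b$.

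By (\ref{far}), (\ref{coef}) and the smallness of $\xi$, the coefficient of $z^j$ in $F(1,z)$ has modulus at least $c$ for some $1\le j\le k$. By Montel's theorem and the identity theorem, a bounded analytic function of $u$ cannot be large at $1$ while arbitrarily many of its Taylor coefficients at $0$ are arbitrarily small. Hence the coefficient of $u^rz^j$ in $F$ has modulus at least $c$ for some $r\le C$.

Now use Lemma \ref{wick} and expand (\ref{path}) in powers of $z$. We obtain a word of length $r$ in which $j$ letters, for some $1\le j\le k$, have the form
\[
\zeta_n=(1-\lambda)p^{t_n}(\chi-p),\qquad 0\le t_n<k,\quad 1\le n\le j,
\]
the other letters are $\lambda$, and $|b^TWb|\ge c_1$ for a constant $c_1>0$. Regard $b^TWb$ as a multilinear form $T$ in these $j$ positions. The form $T$ is computable, and
\begin{equation}\label{big}
|T(\zeta_1,\dots,\zeta_j)|\ge c_1 .
\end{equation}

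\medskip\noindent\emph{Step 3: sampled fibres.}
Let $\pi=(\chi+p)/\|\chi+p\|_1$. This probability vector satisfies $\pi\le2/s$ and $|\zeta_n|\le2s\pi$. Split its support, in increasing order, into groups of $D$ indices, the last group possibly smaller. Let $i_1,\dots,i_j$ be independent with law $\pi$, and let $\Gamma_n$ be the group of $i_n$. Until the end of this proof, $\E$ and $\Pp$ refer to such sampling only.

Put $\hat\zeta_n=\zeta_n1_{\Gamma_n}/\pi(\Gamma_n)$, which has mean $\zeta_n$. Define the \emph{fibre} $v_n\in\R^l$ by $v_n=0$ on $E$ and
\[
v_n(i)=s\,T(\hat\zeta_1,\dots,\hat\zeta_{n-1},e_i,\hat\zeta_{n+1},\dots,\hat\zeta_j),\qquad i\notin E .
\]
Any realization of $v_n$ can be computed from $O(D\log l)$ bits of advice, namely the groups and the values of $\chi$ on them. Put $X_n=v_n(i_n)$ and $\sigma_n=\zeta_n(i_n)/(s\pi(i_n))$. Then $|\sigma_n|\le2$ and $T(\zeta_1,\dots,\zeta_j)=\E X_n\sigma_n$.

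Let $\theta$ be a small constant, on which $C$ will not depend. We use three facts.
\begin{enumerate}
\item[(a)] For integers $1\le\Lambda'\le\Lambda$, $\ \E\max_{|Y|\le\Lambda's}\sum_{i\in Y}|v_n(i)|\le C\sqrt{\Lambda'}\,s$. In particular $\E|X_n|\le C$.
\item[(b)] Let $\mathcal R$ be an event determined by $i_n$ and the groups of the other indices. If $\Pp(\mathcal R\,|\,i_{n'})\le\theta^4$ identically for each $n'$, then $\E|X_n|1_{\mathcal R}\le C\theta$.
\item[(c)] Restrict the $\zeta_n$ to sets of which at least two have $\pi$-measure at most $\theta^4$. Then $T$ has modulus at most $C\theta$ at the restricted vectors.
\end{enumerate}

Each of these quantities is $b^TW[\mathbf c]b$ for a tensor $\mathbf c$, after division by $s$ in (a). In (a), $\mathbf c$ is the sum, over all tuples of groups, of the tensor product of the vectors $\zeta_{n'}1_{\Gamma_{n'}}$, the letters $\lambda$, and a signed indicator of the best $Y$. In (b) this indicator is replaced by $\pm s\pi$ restricted to the section of $\mathcal R$. In (c), $\mathbf c$ is the product of the letters.

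The vectors $\lambda$, $\zeta_n$ and $s\pi$ have bounded entries and squared norm at most $Cs$. So $\|\mathbf c\|_*\le C\sqrt{\Lambda'}$ in (a). In (b) and (c), using $\zeta_n^2\le2s\pi$, we get $\|\mathbf c\|_*\le C$ and $\|\mathbf c\|_\circ\le C\theta^2$.

Such a tensor is determined by $S$, the state, the word, and $O((s/D)^{k-1})$ signed sets of size $O(s)$. These tensors, and the sums of boundedly many of them, form a family of size $e^{o(M)}$ that does not depend on $\Phi$ or $b$. This is where the full strength of (\ref{long}) is used. By Markov's inequality and a union bound, the estimates of Lemma \ref{haa}, with parameters $1$ and $\theta$, hold with high probability on the whole family. Facts (a)--(c) follow for all $x$ and $b$ at once.

\medskip\noindent\emph{Step 4: refining the state.}
Let $K\ge1$ be large in terms of $\theta$, and put
\[
V_n=\{i:\Pp(|X_n|>K\,|\,i_n=i)>\theta^4\}.
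\]
In each of two cases we find a set $Y$ that is computable from advice. We then replace $B$ by $B\cup Y$, take $Y\setminus B$ as a new cell, and split the old cells along $Y$.

\emph{Case 1: $\E|X_n|1_{\{i_n\in V_n\}}\ge\theta$ for some $n$.}
Draw $\lceil\theta^{-4}\rceil$ independent copies of $v_n$. Let $Y$ be the set of indices at which some copy has modulus above $K$. Each index of $V_n$ belongs to $Y$ with probability at least $1/2$. So the quantity $\sum_{i\in Y}\pi(i)\E|v_n(i)|$, which is at most $C$, exceeds $\theta/4$ with probability at least $c\theta$. By (a), $\min\{|Y|,s\}$ has mean at most $C\theta^{-4}s/K$. For large $K$ some outcome therefore satisfies
\begin{equation}\label{heavy}
|Y|\le\theta^2s,\qquad \E|X_n|1_{\{i_n\in Y\}}\ge\theta/4 .
\end{equation}
We also add this $Y$ to $H$.

The sets obtained in different occurrences of Case 1 are disjoint, because fibres vanish on $E\supseteq H$. Among the first $\lfloor\theta^{-2}\rfloor$ occurrences, take those with a given word length and a given position of $i_n$ in the word. Add up the tensors representing the expectations in (\ref{heavy}). In that position they have disjoint supports of total size at most $s$, so the sum satisfies $\|\mathbf c\|_*\le C$. Hence the expectations add up to at most $C$. For small $\theta$ it follows that Case 1 occurs at most $C/\theta$ times in all. Thus $|H|\le C\theta s\le(m-m')s/2$ is maintained.

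\emph{Case 2: there is no such $n$.}
Let $\pi(V)\le\theta^4/K$. Fact (b) applies to the event $\{|X_n|>K,\ i_n\in V\setminus V_n\}$, so
\[
\E|X_n|1_{\{i_n\in V\}}\le K\pi(V)+\theta+C\theta\le C\theta .
\]
Together with (c) and multilinearity, this shows that deleting a set of measure at most $\theta^4/K$ from each $\zeta_n$ changes $T(\zeta_1,\dots,\zeta_j)$ by at most $C\theta$.

Since $\int_K^\infty\Pp(|X_j|>t)\,dt\le C$, there are a constant $K_1=K_1(\theta,K)$ and a level $K'\in[K,K_1]$ with $K'\,\Pp(|X_j|>K')\le\theta^8$. The sets
\[
V_n'=\{i:\Pp(|X_j|>K'\,|\,i_n=i)>\theta^4\}
\]
have measure at most $\theta^4/K'$, and for $n<j$ they are unions of groups. Let $\mathcal B$ be the event that $i_n\notin V_n'$ for all $n$. By (\ref{big}) and the previous paragraph, $|\E X_j\sigma_j1_{\mathcal B}|\ge c_1-C\theta$. The event $\mathcal B\cap\{|X_j|>K'\}$ contributes at most $C\theta$, by (b). The event $\mathcal B^c\cap\{|X_j|\le K'\}$ contributes at most $2j\theta^4$. For small $\theta$ we conclude that
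\[
\big|\E X_j\sigma_j1_{\{\theta<|X_j|\le K'\}}\big|\ge c_1/2 .
\]

By (a), $v_j$ has more than $\Lambda's$ entries of modulus above $\theta$ with probability at most $C/(\theta\sqrt{\Lambda'})$. Choose $\Lambda'$ so large that such fibres contribute at most $c_1/4$. Then for some realization the vector $\bar v=v_j1_{\{\theta<|v_j|\le K'\}}$ has at most $\Lambda's$ nonzero entries, and
\[
|\langle(1-\lambda)p^{t_j}\bar v,\ \chi-p\rangle|=|\langle\bar v,\zeta_j\rangle|\ge c_1s/4 .
\]
Hence some set $Y=\{\pm(1-\lambda)p^{t_j}\bar v>t\}$ with $t\ge0$ satisfies
\[
|Y|\le\Lambda's,\qquad |\langle1_Y,\chi-p\rangle|\ge c_1s/(8K_1).
\]
The two cuts at $K'$ and $t$ can each be specified by naming an index.

The vector $p$ is the orthogonal projection of $\chi$ onto the span of the indicators of the cells. So $\|p\|^2\le s$, and no refinement decreases $\|p\|^2$. In Case 2 it increases by at least $\langle1_Y,\chi-p\rangle^2/|Y|\ge c_1^2s/(64K_1^2\Lambda')$.

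Both cases therefore occur a bounded number of times, with bounds independent of $\Lambda$. We can now choose $\Lambda\ge\Lambda'$ so that $|B\cup S|\le\Lambda s$ throughout, and finally $C_0$. The procedure reaches a state in which (\ref{far}) fails, and the total advice has length $O(D\log l)$.\qed

\bigskip\noindent\textbf{Proof of Corollary \ref{C1}.}
Fix $\epsilon>0$ with $m/(1+\epsilon)^2>\max\{2,m_k\}$. First let $x$ be block $s$-sparse. Start from $x^{(0)}=0$, suppose that $x^{(n)}$ is block $s$-sparse, and put $\Delta=\|x^{(n)}-x\|$. Let $v$ retain the blocks of $x^{(n)}$ of norm above $\Delta/\sqrt{\epsilon s}$. At most $\epsilon s$ of them lie outside the support of $x$. So $x-v$ is block $\lfloor(1+\epsilon)s\rfloor$-sparse, and $\|x-v\|\le(1+\epsilon^{-1/2})\Delta$.

There are at most $s+1$ possibilities for $v$. For each of them apply Theorem \ref{T1} to $b-\Phi v$, and form $(v+x^*)_{\max(s)}$ for every $x^*$ in the list. One of these candidates is within $C\eta\Delta+C'\|\xi\|$ of $x$, where $C$ does not depend on $\eta$. Let $x^{(n+1)}$ be the candidate with the smallest residual. As $m>2$, Lemma \ref{gor} bounds $\Phi$ above and below on block $2s$-sparse vectors. For small $\eta$ we get $\|x^{(n+1)}-x\|\le\Delta/2+C'\|\xi\|$.

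For general $x$ apply this with $s'=\lfloor(1+\epsilon)s\rfloor$ in place of $s$, and treat $\Phi h$, where $h=x_{-\max(s')}$, as noise. Put $\tau=\|x_{-\max(s)}\|_{2,\mathcal I}$. The block norms of $h$ are at most $\tau/(\epsilon s)$ and sum to at most $\tau$. Splitting $h$ into successive groups of $s$ blocks in decreasing order gives $\|h\|+\|\Phi h\|\le C\tau/\sqrt s$. This proves the error bound. Under the last condition of the corollary, the support of $x^{(n)}$ contains that of $x$, and $\Phi$ is injective on it.\qed

\bigskip\noindent\textbf{Proof of Theorem \ref{T2}.}
It suffices to treat large $s$, since for bounded $s$ the dimension bound in Step 2 below gives the claim. By (\ref{short}), $D\le s^{1-\varepsilon/k}$ and $M\le4s^{k+1}$.

\medskip\noindent\emph{Step 1: the signal.}
Put $a=\sqrt m$ and $\sigma=1/a$, and use the variable $\alpha=1+\sigma^2-2\sigma\omega$. We have $\mathcal L_a(\alpha)=\sigma^2$ and $\mathcal L_a(\alpha U_j)=0$ for $j\ge1$. So $\mathcal L_a(a^2\alpha q)=\int q\,d\nu_0$ for all $q$, where $\nu_0$ is the semicircle law on $[-1,1]$.

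On polynomials of degree at most $k$, consider the functionals $q\mapsto\int q\varphi\,d\nu_0$, where $\varphi$ is any polynomial positive on $\R$. They form a convex cone. By Weierstrass' theorem its dual cone consists of the $q$ that are nonnegative on $[-1,1]$. By Lemma \ref{mom}, $\mathcal L_a$ lies in the interior of the closure of the cone, and hence in the cone. For the corresponding $\varphi$, the polynomial $\psi(\alpha)=a^2\alpha\varphi$ vanishes at $0$, is positive for $\alpha>0$, and satisfies $\mathcal L_a(\psi q)=\mathcal L_a(q)$ for $\deg q\le k$. By orthogonality,
\begin{equation}\label{psi}
\psi=1+\sum_{r>k}c_rQ_r,\qquad Q_r=(-\sigma)^r(U_r-aU_{r-1}).
\end{equation}

Choose $S$ uniformly among the sets of $s$ blocks. Put $\Sigma=\psi(A(1_S))$, draw $v\sim N(0,\Sigma)$, and let $b=v/\|v\|$. The range of $\Sigma$ is that of $\Phi_S$, so $b=\Phi x$ for some $x$ supported on $S$.

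A direct calculation gives $\sum_r(-u)^rQ_r=(1-u\sigma^2+u\alpha/(1-u))^{-1}$. Also $\mu(1_S)=\sigma^2+O(1/M)$. By Lemma \ref{wick} and (\ref{psi}), the matrix $\Delta=\Sigma-I$ is therefore a fixed linear combination of words $W(1_S,\dots,1_S)$ of length at least $k+1$, up to an error $O(1/M)$ in each fixed $L^q$.

\medskip\noindent\emph{Step 2: reduction to overlaps.}
Spherical harmonics of odd degree have conditional mean zero at $b$. Let $\mathcal H_{2j}$ be the space of those of degree $2j$. Define $\Theta_j\in\mathcal H_{2j}$ by $\E[h(b)|\Phi,S]=\langle h,\Theta_j\rangle$. Then $\|\Theta_j\|^2\le\dim\mathcal H_{2j}\le M^{2j}$.

As a function of $\Phi_S$, $\Theta_j$ is invariant under $O(sd)$ on the right and equivariant under $O(M)$ on the left. The same holds for each of its Hermite components. The representation $\mathcal H_{2j}$ does not occur in $(\R^M)^{\otimes e}$ for $e<2j$. So Lemma \ref{ovl} applies to $\Theta_j$. Call the resulting function $\kappa_j$.

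Let $S'$ be an independent copy of $S$, and put $\iota=|S\cap S'|$. Then $\E_\Phi\|\E_S\Theta_j\|^2=\E\kappa_j(d\iota)$. Put $\Xi=s^{\varepsilon/(2k+2)}$. Expanding $F$ in harmonics and using Cauchy--Schwarz, we see that it suffices to prove
\begin{equation}\label{goal}
\sum_{1\le j\le D/2}\E\kappa_j(d\iota)\le C/\Xi .
\end{equation}
Let $\iota_j=\lceil s(j/M)^{1/(k+1)}\rceil\le s$. By (\ref{short}),
\begin{equation}\label{iota}
\iota_j\ge c\,j\,\Xi^2,\qquad M(\iota_j/s)^{k+1}\le Cj .
\end{equation}
In the next two steps $S$ and $S'$ are fixed sets with overlap $\iota_j$, and primes refer to $S'$.

\medskip\noindent\emph{Step 3: traces.}
We claim that for each fixed $i\ge1$,
\begin{equation}\label{trace}
\|\tr(\Delta\Delta')^i\|_{L^{2j}}\le C_ij .
\end{equation}
By the Gaussian Poincar\'e inequality it is enough to bound the mean. Up to $O(1)$, the mean is a combination of expected traces of products of $2i$ words. These have length at least $k+1$ and alternate between type $S$ and type $S'$.

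In Wick's formula for a product of Wishart matrices, each nonplanar pairing contributes $O(1)$. The planar pairings correspond to the noncrossing partitions of the letters around the circle: the $\Phi^T$ of a letter is paired with the $\Phi$ of the next letter of its part. A partition contributes $M\prod_V\mu(\prod_{f\in V}f)$, where $V$ runs over its parts \cite{Re}. For Wick words, pairings inside a word are omitted. So no part is a singleton, and no part contains two letters of one word.

Call a part pure if all its letters have the same type. Some word meets no pure part. Otherwise choose two words joined by a pure part at the least cyclic distance. Between them lies a word of the other type. Its pure part cannot cross the first one, so it joins two closer words, a contradiction.

Each partition thus has at least $k+1$ mixed parts, each of weight $\mu(1_{S\cap S'})\le\iota_j/s$. The mean is at most $C+CM(\iota_j/s)^{k+1}$ in modulus, and (\ref{trace}) follows from (\ref{iota}).

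\medskip\noindent\emph{Step 4: the bound at overlap $\iota_j$.}
We prove that
\begin{equation}\label{crude}
\kappa_j(d\iota_j)\le(C\Xi)^j .
\end{equation}
Let $\mathcal E$ be the event that all singular values of $\Phi_S$ lie in $[c,C]$. Its complement has probability at most $e^{-cM}$, so $\E\|\Theta_j\|^21_{\mathcal E^c}\le1$.

Extend $h\in\mathcal H_{2j}$ homogeneously. It is then a Hermite polynomial of degree $2j$, and its Gaussian $L^2$ norm is at most $(2M)^j$ times its norm on the sphere. Let $\ell_j(\Delta)$ be the Hermite polynomial of degree $2j$ that represents integration of such polynomials against $N(0,I+\Delta)$. For symmetric $\Delta,\Delta'$ we have
\begin{equation}\label{det}
\sum_jz^j\langle\ell_j(\Delta),\ell_j(\Delta')\rangle=\det(I-z\Delta\Delta')^{-1/2}=\exp\sum_{i\ge1}\frac{z^i}{2i}\tr(\Delta\Delta')^i .
\end{equation}
Indeed, for small matrices this is a Gaussian integral, and each coefficient is a polynomial in their entries.

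Put $\Delta_\tau=\Sigma(I+\tau\Sigma)^{-1}-I$. Writing $\|v\|^{-2j}$ as a Gamma integral, we get $1_{\mathcal E}\E[h(b)|\Phi,S]=\langle h,Z\rangle$ in the Gaussian inner product, where
\[
Z=\frac{1_{\mathcal E}}{2^j(j-1)!}\int_0^\infty\tau^{j-1}\det(I+\tau\Sigma)^{-1/2}\ell_j(\Delta_\tau)\,d\tau .
\]
So $\Theta_j1_{\mathcal E}$ is the image of $Z$ under a fixed linear map of norm at most $(2M)^j$. Conditioning on the shared columns gives
\[
\kappa_j(d\iota_j)\le2+2(2M)^{2j}\,\E\langle Z,Z'\rangle .
\]

On $\mathcal E$ we have $\det(I+\tau\Sigma)^{-1/2}\le(1+c\tau)^{-cM}$, $\|\Delta_\tau\|\le C$ and $\|\Delta_\tau-\Delta\|\le C\tau$. Fix $i_0$ with $\Xi^{i_0}\ge M$, and put $X=\sum_{i\le i_0}|\tr(\Delta\Delta')^i|$. On $\mathcal E\cap\mathcal E'$, for every $i$,
\[
|\tr(\Delta_\tau\Delta'_{\tau'})^i|\le(C\Xi)^iY,\qquad Y=1+X+M\tau+M\tau'.
\]
For $i>i_0$ this follows from the trivial bound $MC^i$. By (\ref{det}),
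\begin{align*}
|\langle\ell_j(\Delta_\tau),\ell_j(\Delta'_{\tau'})\rangle|&\le(C\Xi)^j\frac{(Y+j)^j}{j!}\\
&\le(C'\Xi)^j\Big(1+\frac Xj\Big)^j\Big(1+\frac{M\tau}j\Big)^j\Big(1+\frac{M\tau'}j\Big)^j .
\end{align*}
By (\ref{trace}), $\E(1+X/j)^j\le C^j$. The Beta integral gives
\[
\int_0^\infty\tau^{n-1}(1+c\tau)^{-cM}d\tau\le(Cn/M)^n,\qquad 1\le n\le2j,
\]
since $j/M\to0$. Inserting these bounds proves (\ref{crude}).

\medskip\noindent\emph{Step 5: summation.}
Since $l\ge s^2$, we have $\Pp(\iota\ge n)\le\binom sn(s/l)^n\le1/n!$. Hence $\E(\iota+2j)^j\le(Cj)^j$. Lemma \ref{ovl}, (\ref{iota}) and (\ref{crude}) now give
\[
\E\kappa_j(d\iota)\le(C\Xi)^j\,\frac{\E(\iota+2j)^j}{\iota_j^{\,j}}+\frac{M^{2j}}{\iota_j!}\le\Big(\frac{C'}\Xi\Big)^j .
\]
Summing over $j$ proves (\ref{goal}).\qed

\section{Conclusions}

For Gaussian matrices, a decoder that examines $D$ blocks at a time can use $k$ spectral moments of the unknown support once $d$ exceeds $C(s/D)^{k-1}\log l$. A signal can imitate noise in these moments when $M<m_ksd$, and cannot when $M>m_ksd$. For $l\ge s^2$ this gives algorithms and low-degree lower bounds that agree on every step of the staircase, from polynomial time to nearly exhaustive search.

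Three things are not settled here. Theorem \ref{T1} holds for $l<s^2$, but we do not claim that it is sharp there. The constants in the running time are large, so the decoder is not practical. Finally, we have no reduction that derives the lower bound from a standard complexity assumption.

\end{document}
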